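# On Resonant Field Sampling with Location and Time Unaware Mobile Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor samples a bandlimited solution of a known linear PDE. Its locations and times come from two independent unknown renewal processes with bounded spacings and density $n$. The known $O(1/n)$ error bound fails at *resonance*, when different modes coincide along the mean path of the sensor. This happens, for example, when the sensor drifts with an advected and diffusing field. We ask whether the unknown sampling errors can reveal what the mean path misses.

Suppose that modes coincide at most in pairs and that the gradient of the field changes direction along the path. Suppose also that both spacings are random, and that one has a nonzero cumulant of order $d\ge3$. For noise of size $\sigma\le1$ with $2d$ moments, we construct two candidate fields, the better of which has mean squared error
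$$O\big(\min\{1,\ (1+n\sigma)^{d-1}/n\}\big).$$
For a sensor given no timing information, this is the minimax order over classes that contain a neighbourhood of a field made of paired modes. Sampling beyond $n\asymp1/\sigma$ therefore increases the error. For such a sensor and smooth spacing laws, we also show that two candidates are needed in general, and that consistent estimation is impossible when three modes coincide, even without noise.

## I. Introduction

An inexpensive mobile sensor may record neither where nor when it takes a reading. Salgia and Kumar [1] studied such a sensor in a field governed by a constant coefficient linear PDE. They place the readings on a uniform grid along the mean path $x=t$ and fit the modes by least squares. Their error bound is $O(1/n)$, so the remedy for ignorance is oversampling.

The simplest way to move a sensor is to let the medium carry it. In units where its mean speed is one, the field then obeys an equation such as
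$$g_t+g_x=\nu g_{xx},\qquad \nu>0. \tag{1}$$
Every solution $e^{-4\pi^2\nu k^2t}\sin 2\pi k(x-t)$ vanishes on the mean path, so no grid fit can find it. The actual path, however, wanders about $n^{-1/2}$ from the mean path, in a way unknown to the sensor. Can this wandering restore the missing modes?

The main result is that it can, within sharp limits. An increment of the readings is approximately $g_xX+g_tN$, where $X$ and $N$ are the spacings in space and time. This is one mixture of two independent sources, with unknown weights that vary along the path. Bounded spacings cannot be Gaussian, and we show that two cumulants of the mixture determine both weights, provided their ratio varies. The remaining ambiguity is which weight belongs to space and which to time.

When modes coincide in pairs, this gives the rate in the abstract (Theorem 1), with a matching lower bound for the classes described there (Theorem 2). The best error is of order $\sigma$, attained at $n\asymp1/\sigma$. A denser sensor stays closer to its mean path, and the measurement noise hides its individual steps. Theorem 3 shows that the exchange of space and time can be undetectable, and that a triple coincidence cannot be resolved.

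*Prior Art:* The renewal model for static fields is due to Kumar [2], and an autoregressive variant appears in [3]. The closest work is [1]. Its proof takes a Vandermonde matrix to be well conditioned, and Proposition 1 below shows that its theorem needs a nonresonance hypothesis. Resonant speeds are known to destroy observability from a deterministic line; see Jaming and Komornik [4] and Wang and Wang [5], who study adding a second line. Here one line suffices for paired modes, because of its unobserved fluctuations. Gross [6] recovers sets from an unobserved Brownian path, but observes that path's readings for unlimited time.

Several tools are borrowed. Separation of sources by cumulants is the basis of independent component analysis [7], which normally uses several mixtures with fixed weights. Our filters use pre-averaging [8] and the two-scale removal of noise [9]. Gloter and Jacod [10] found the optimal rate for the *variance* of a diffusion observed in noise, which in our scaling is $(1+n\sigma)/n$. Variances do not suffice here. The loss of non-Gaussian information under aggregation is studied, in a different model, by Duval and Hoffmann [11]. Our lower bounds use higher-order Stein kernels [12], the Hellinger method for contiguity [13], and the simulation of one noise model from another, as in [14]. To our knowledge, neither recovery at resonance nor its limits have been studied for these sensors.

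*Notation:* We write $j=\sqrt{-1}$ and $\mathbf 1=(1,1)$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. TV is the total variation distance between laws. Two sequences of laws are *contiguous* if the same sequences of events have vanishing probability under both. Constants $c,C,n_0$ may depend on the equation, the bandwidth and the fixed model parameters, but never on $n$ or $\sigma$.

## II. Field, Sampling and Noise Model, and Distortion Criterion

### A. Field Model

Let $p,q$ be known real polynomials, and let $p(\partial_t)g=q(\partial_x)g$. A *mode* is a pair $(k,r)$ with $k\in\mathbb Z$, $|k|\le b$ and $p(r)=q(j2\pi k)$. As in [1], these roots $r$ are simple and $\Re r\le0$. Let $\mathcal G$ be the space of real fields
$$g(x,t)=\sum_{(k,r)}a_{k,r}e^{rt+j2\pi kx},\qquad \|g\|^2=\sum|a_{k,r}|^2 .$$
On the mean path a mode becomes $e^{\zeta u}$, with *exponent* $\zeta=r+j2\pi k$. The *resonance order* $\rho$ is the largest number of modes that share an exponent. Put
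$$h(u)=g(u,u),\qquad A(u)=g_x(u,u),\qquad B(u)=g_t(u,u),\qquad\text{so that } h'=A+B.$$
These functions lie in the space $\mathcal V$ of real functions spanned by the $e^{\zeta u}$. Let $\mathcal W\subset\mathcal V$ be the part spanned by the shared exponents. A field is called

- *turning* if $A$ and $B$ are linearly independent;
- *paired* if $A,B\in\mathcal W$;
- *admissible* if $A,B$ have no common zero in $[0,1]$ and $A(1)B(1)\ne0$.

**Lemma 1.** (i) The map $g\mapsto h$ is injective if and only if $\rho=1$. The map $g\mapsto(h,A)$ is injective if and only if $\rho\le2$.

(ii) For each $\phi\in\mathcal W$ there is a field, depending linearly on $\phi$, with $h=0$ and $A=\phi$.

(iii) If $\rho\ge2$, admissible fields are dense in $\mathcal G$, and every paired turning field is a limit of paired admissible fields.

*Proof.* The coefficients of $e^{\zeta u}$ in $h$ and $A$ are $\sum a_{k,r}$ and $\sum j2\pi k\,a_{k,r}$, summed over the modes with exponent $\zeta$. These modes have distinct $k$. Taking real and imaginary parts gives (i) and (ii).

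For (iii), first let $h'\not\equiv0$, as holds for turning fields. Common zeros of $A,B$ lie among the finitely many zeros of $h'$ in $[0,1]$. Add a field from (ii). The functions in $\mathcal W$ have no common zero, so the sum is admissible unless $\phi$ lies in one of finitely many proper affine subspaces. Fields with $h'\not\equiv0$ are dense unless all exponents vanish. In that case $A=-B$ is constant, and (ii) can make it nonzero. ∎

### B. Sampling Model

The spacings $X_i$ and $N_i$ form two independent i.i.d. sequences with
$$0<X\le\lambda/n,\qquad 0<N\le\mu/n,\qquad \mathbb EX=\mathbb EN=1/n,$$
where $\lambda,\mu>1$ and $n$ is an integer. Let $Z_i=(S_i,T_i)=\sum_{l\le i}(X_l,N_l)$, and define $M$ by $S_M\le1<S_{M+1}$. The *record* is $(Y_1,\dots,Y_M)$, where $Y_i=g(Z_i)+W_i$.

In [1] the sensor is also told the duration $T_0$ of its trip, although Appendix B there notes that accuracy $n^{-1/2}$ is enough. The value $T_0=1$ has this accuracy, and we give the sensor nothing more. Theorem 1 and Proposition 1 also hold when the exact duration is known. Theorems 2 and 3 are proved only for the record as defined here.

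Let $\alpha_s,\beta_s$ be the $s$-th cumulants of $nX,nN$. For $d\ge3$ and $v>0$, let $\mathcal P(d,v)$ be the class of spacing laws with
$$\alpha_2,\beta_2\ge v,\qquad |\alpha_d|+|\beta_d|\ge v.$$
A bounded nondegenerate law is not Gaussian, so every pair of nondegenerate laws lies in some such class. We call the laws *smooth* if $nX$ and $nN$ have densities with Lipschitz square roots and compact supports in $(0,\infty)$.

### C. Measurement Noise Model

The $W_i$ are i.i.d., centred and independent of the spacings. Their law is unknown, except that $\|W\|_{2d}\le\sqrt{2d}\,\sigma$ for a known $\sigma\in[0,1]$. Gaussian noise of variance at most $\sigma^2$ qualifies.

### D. Distortion Criterion

We allow a list of $L$ candidates. For $\mathcal K\subset\mathcal G$, put
$$\mathcal R_L=\inf_{\hat g_1,\dots,\hat g_L}\ \sup\ \mathbb E\min_{l\le L}\|\hat g_l-g\|^2,\qquad \Delta(n,\sigma)=\min\Big\{1,\frac{(1+n\sigma)^{d-1}}{n}\Big\}.$$
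The supremum is over $g\in\mathcal K$, spacing laws in $\mathcal P(d,v)$, and noise laws. The norm is the one in Theorem 1 of [1]. When $\deg p=1$, it equals the $L^2[0,1]$ norm at $t=0$.

## III. Field Estimation from the Fluctuations of the Samples

At resonance, the grid matrix of [1] with $T_0=1$ has two equal columns. No other estimator can restore the $O(1/n)$ bound.

**Proposition 1.** Let $\rho\ge2$, let $\mathcal K$ have nonempty interior, and let the noise be $\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$. Every estimator has worst-case mean squared error at least $c\sigma^2$ for every $n$, even if all the $Z_i$ are revealed.

*Proof.* Take $g^\circ\neq0$ with zero trace $h$. Then $|g^\circ(x,t)|\le C|x-t|$ for $t\ge0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{i\le M}g^\circ(Z_i)^2\le C\sum_i \frac{i}{n^2}\,\mathbb P(S_i\le1)^{1/2}\le C,$$
since Hoeffding's inequality gives $\mathbb P(S_i\le1)\le e^{-ci}$ for $i\ge2n$. The Kullback–Leibler divergence between the data under $g$ and $g+\delta g^\circ$ is thus at most $C\delta^2/\sigma^2$. Apply the two-point bound with $\delta=c\sigma$. ∎

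The interesting regime is therefore small $\sigma$. We will estimate $h$ and the two *cumulant profiles*
$$\Phi_s=\alpha_sA^s+\beta_sB^s,\qquad s\in\{2,d\}.$$
Let $\Theta$ be the open set of all $\vartheta=(h,A,\alpha_2,\beta_2,\alpha_d,\beta_d)\in\mathcal V^2\times\mathbb R^4$ such that $A$ and $B=h'-A$ are linearly independent, $\alpha_2,\beta_2>0$ and $(\alpha_d,\beta_d)\ne0$. Let $\vartheta^*$ be obtained by exchanging $(A,\alpha)$ with $(B,\beta)$. The map $F(\vartheta)=(h,\Phi_2,\Phi_d)$ takes values in a finite-dimensional space, on which we fix a norm.

**Lemma 2** (proved in Appendix A). For $\vartheta,\tilde\vartheta$ in a compact subset of $\Theta$,
$$\min\{\|\tilde\vartheta-\vartheta\|,\|\tilde\vartheta^*-\vartheta\|\}\le C\|F(\tilde\vartheta)-F(\vartheta)\|.$$

The estimator uses only the first $\lfloor n/\lambda\rfloor$ readings, which always exist. Let $w$ be the piecewise linear function with values $0,2,0,-1,0$ at $0,\frac16,\frac13,\frac23,1$. Then
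$$\int_0^1w^s=\frac{2^s+2(-1)^s}{3(s+1)},$$
which vanishes for $s=1$ and for no $s\ge2$. For a multiple $\ell$ of 6, the block of $\ell$ readings starting at index $i$ gives the statistic
$$D=\frac n{\sqrt\ell}\sum_{l=1}^{\ell-1}w(l/\ell)\,(Y_{i+l}-Y_{i+l-1}).$$
Set
$$\gamma_s(\ell)=\ell^{-s/2}\sum_lw(l/\ell)^s,\qquad t_s=\gamma_s(\ell)-2^{3s/2-1}\gamma_s(2\ell).$$
Riemann sums give $t_s=\ell^{1-s/2}\big((1-2^s)\int w^s+O(1/\ell)\big)$. We take $\ell=6\ell_0\lceil1+n\sigma\rceil$, with the integer $\ell_0$ so large that $|t_s|\ge c\,\ell^{1-s/2}$ for $s=2,d$.

Let $\mathsf k_s$ be Fisher's $k$-statistic. It is a polynomial of degree $s$ in $d$ i.i.d. variables whose mean is their $s$-th cumulant. The estimator has three steps.

1. Fit $\hat h\in\mathcal V$ to the points $(i/n,Y_i)$ by least squares.
2. Split the readings into consecutive groups, each with $d$ blocks of length $\ell$ and $d$ blocks of length $2\ell$. For a group starting at index $nu$, apply $\mathsf k_s$ to the block statistics and form
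$$V_s(u)=t_s^{-1}\big[\mathsf k_s(\text{short blocks})-2^{3s/2-1}\mathsf k_s(\text{long blocks})\big].$$
Fit $\hat\Phi_s$ to these values by least squares, in the span of $s$-fold products from $\mathcal V$.
3. Choose $\hat\vartheta$ measurably to minimize $\|F(\vartheta)-(\hat h,\hat\Phi_2,\hat\Phi_d)\|$ over a compact subset of $\Theta$ containing all parameters allowed by $\mathcal K$ and $\mathcal P(d,v)$. Apply a fixed linear left inverse of $g\mapsto(h,A)$ to $\hat\vartheta$ and to $\hat\vartheta^*$. Call the results $\hat g_1,\hat g_2$.

**Theorem 1.** Let $\rho\le2$, $d\ge3$ and $v>0$, and let $\mathcal K$ be a compact set of turning fields. For all $n\ge n_0$ and $\sigma\in[0,1]$,
$$\mathcal R_2\le C\Delta(n,\sigma).$$

*Proof.* If $\Delta=1$, output any element of $\mathcal K$. Otherwise $\ell\le C\sqrt n$, and we use the estimator above.

We need one fact about least squares. Let $\phi$ belong to a fixed finite-dimensional space of analytic functions. Suppose it is observed at $n'$ equispaced points spanning at least half of $[0,1/\lambda]$, with errors $e_i+e_i'$. Suppose the $e_i$ are independent and centred with variance at most $\tau^2$, and $\mathbb Ee_i'^2\le\tau^2/n'$. For large $n'$ the normalized Gram matrix is bounded below, so
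$$\mathbb E\|\hat\phi-\phi\|^2\le C\tau^2/n'. \tag{2}$$
Since $\|g(Z_i)-h(i/n)\|_2\le Cn^{-1/2}$, this gives $\mathbb E\|\hat h-h\|^2\le C/n$.

Now consider a block of length $\ell$ that starts at $i$ and belongs to the group at $u$. Blocks of length $2\ell$ are treated identically. Define
$$D^0=\frac1{\sqrt\ell}\sum_lw(l/\ell)\Big[A(u)(nX_{i+l}-1)+B(u)(nN_{i+l}-1)+n(W_{i+l}-W_{i+l-1})\Big].$$
Different blocks give independent variables $D^0$. Taylor's formula gives
$$n\big(g(Z_{i+l})-g(Z_{i+l-1})\big)=\nabla g(Z_i)\cdot(nX_{i+l},nN_{i+l})+O(\ell/n).$$
Moreover $\sum_lw(l/\ell)=0$ and $\|Z_i-u\mathbf 1\|_{2d}\le Cn^{-1/2}$, and $Z_i$ is independent of later spacings. The Marcinkiewicz–Zygmund inequality therefore yields
$$\|D-D^0\|_{2d}\le C\big(n^{-1/2}+\ell^{3/2}/n\big)\le C\sqrt{\ell/n}. \tag{3}$$

The coefficient of $W_{i+l}$ in $D^0$ is exactly $-n\ell^{-3/2}w'((l+\frac12)/\ell)$, for $0\le l<\ell$. Hence $\|D^0\|_{2d}\le C(1+n\sigma/\ell)\le C$. By additivity, the $s$-th cumulant of $D^0$ is
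$$\gamma_s(\ell)\Phi_s(u)+\ell^{1-3s/2}\,n^s\,\mathrm{cum}_s(W)\int_0^1(-w')^s .$$
The combination in step 2 cancels the last term.

Let $V_s^0$ be computed from the $D^0$ in place of the $D$. These variables are independent across groups, with mean $\Phi_s(u)$ and variance at most $C\ell^{s-2}$. By (3) and Hölder's inequality, $\|V_s-V_s^0\|_2^2\le C\ell^{s-2}\cdot\ell/n$. The number of groups is of order $n/\ell\ge c\sqrt n$, so (2) gives
$$\mathbb E\|\hat\Phi_s-\Phi_s\|^2\le C\ell^{s-1}/n\le C\Delta .$$
By minimality in step 3, $\mathbb E\|F(\hat\vartheta)-F(\vartheta)\|^2\le C\Delta$. Lemmas 2 and 1(i) finish the proof. ∎

## IV. Limits of Estimation

The lower bounds rest on four lemmas, proved in Appendices B and C. In Lemmas 3–5 the spacing laws are smooth. Their TV and probability bounds are uniform over the compact families of laws and fields used below. Their contiguity statements concern fixed laws and fields. The terms $o(1)$ refer to $n\to\infty$ with $\epsilon$ and $R$ fixed.

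Write $Z=(Z_i)_{i\le2n}$, with maps acting termwise. For a sequence $\mathbf y$, let $\mathbf y[t]$ be its first $\lfloor t\rfloor$ terms, with $t$ truncated to $[0,2n]$. Let $U_\epsilon$ be uniform on $[-\epsilon\sqrt n,\epsilon\sqrt n]$ and independent of everything else. Conditioning shows that for random $J,J'$,
$$\mathrm{TV}\big(\mathbf y[J+U_\epsilon],\,\mathbf y[J'+U_\epsilon]\big)\le\frac{\mathbb E|J-J'|}{2\epsilon\sqrt n}. \tag{4}$$
From now on $J=J(Z)=n(2-S_n)$, which approximates $M$.

**Lemma 3** (deforming the path). Let $\Psi:\mathbb R^2\to\mathbb R^2$ be smooth, with $\Psi(0)=0$ and $\|\Psi'-I\|_\infty\le\epsilon/\sqrt n\le\frac12$. Then $\mathrm{TV}(\Psi Z,Z)\le C\epsilon$. For fixed $\epsilon$, the laws of $\Psi Z$ and $Z$ are contiguous.

**Lemma 4** (second-order terms). Let smooth functions $g_1,g_2$ have equal values and gradients on the diagonal, with $\nabla g_1(u,u)\ne0$ for $0\le u\le1$. Put $\Gamma=\|g_1-g_2\|_{C^2([-1,2]^2)}$ and fix $R\ge1$. For large $n$ there is a map $\Psi$ as in Lemma 3, with $\epsilon=CR\Gamma$ and $|\Psi z-z|\le CR^2\Gamma/n$, such that with probability at least $1-CR^{-2}-o(1)$,
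$$g_1(\Psi Z_i)=g_2(Z_i)\ \text{ for all } i\le n+n^{2/3},\qquad |S_n-T_n|\le R/\sqrt n .$$

**Lemma 5** (the number of samples). If $g_t(1,1)\ne0$, the noiseless record and $g(Z)[J+U_\epsilon]$ have contiguous laws, at TV distance at most $C\epsilon+o(1)$.

For the last lemma we need a density $f$ that is Gaussian up to order $d-1$. Let $\varphi$ be the standard normal density, and let $\chi\ge0$ be a smooth bump supported in $[-1,1]$. Put
$$f(x)=(1-x^2/R_0^2)_+^{2d}\,\varphi(x)+\chi(x)\Pi(x).$$
The polynomial $\Pi$, of degree at most $d$, is chosen so that the moments of orders $0,\dots,d-1$ are those of $\varphi$ and the $d$-th exceeds that of $\varphi$ by $1/R_0$. This is an invertible linear system, and $\Pi\to0$ as $R_0\to\infty$. Fix $R_0$ so large that $f>0$ on $(-R_0,R_0)$. Then $\sqrt f$ is Lipschitz, the $d$-th cumulant is $1/R_0$, and $f^{(e)}/f$ is centred and square integrable under $f$ for $1\le e\le d$.

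Let $\xi_i\in\mathbb R^2$ have independent coordinates with density $f$, and let $G_i\in\mathbb R^2$ be standard Gaussian, all independent. Let $\Omega_\delta$ be rotation by the angle $\delta$.

**Lemma 6** (rotating a noisy walk). For an integer $\ell\ge0$, put $H_i^\delta=\Omega_\delta\sum_{l\le i}\xi_l+\ell G_i$ for $i\le2n$. Then
$$\mathrm{TV}(H^\delta,H^0)\le C|\delta|\sqrt{n(1+\ell)^{1-d}}.$$

**Theorem 2.** Let $\rho=2$, $d\ge3$ and $L\ge1$. Suppose that the interior of $\mathcal K$ contains a paired turning field, and that $v\le v_0(d,\lambda,\mu)$. For all $n\ge n_0$ and $\sigma\in[0,1]$,
$$\mathcal R_L\ge c\,\Delta(n,\sigma).$$

*Proof.* By Lemma 1(iii), fix a paired, turning, admissible $g$ in the interior of $\mathcal K$. Fix $\omega>0$ with $2\omega R_0<\min\{1,\lambda-1,\mu-1\}$. For small $\delta$, put
$$\Sigma_\delta=\mathrm{diag}(\cos\delta+\sin\delta,\ \cos\delta-\sin\delta),\qquad \Lambda_\delta=\Omega_\delta\Sigma_\delta .$$
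Then $\Lambda_\delta\mathbf 1=\mathbf 1$. Under hypothesis $\delta$, the spacings are
$$n(X_i,N_i)=\mathbf 1+\omega\Sigma_\delta^{-1}\xi_i.$$
They are independent and smooth, and lie in $\mathcal P(d,v)$ for small $v$. Their linear image is a rotated walk:
$$Z_i^\delta:=\Lambda_\delta Z_i=\frac in\mathbf 1+\frac\omega n\,\Omega_\delta\sum_{l\le i}\xi_l .$$

On the diagonal, $g\circ\Lambda_\delta$ has value $h$ and $x$-derivative
$$A_\delta=(\cos\delta+\sin\delta)(A\cos\delta+B\sin\delta)\in\mathcal W.$$
By Lemma 1(ii), some $g_\delta\in\mathcal G$ has the same value and gradient there. This is the field under hypothesis $\delta$. The derivative of $A_\delta$ at $\delta=0$ is $A+B\neq0$. Hence, for small parameters, $g_\delta\in\mathcal K$ and $\|g_\delta-g_{\delta'}\|\ge c|\delta-\delta'|$.

Take Gaussian noise with standard deviation $\bar\sigma=\min\{\sigma,\eta/\sqrt n\}$, where $\eta<1$ is chosen below. Then $\Delta(n,\bar\sigma)\ge\eta^{d-1}\Delta(n,\sigma)$. Let $P_\delta$ be the law of the record. We show that it can be nearly simulated from $H^\delta$ without knowing $\delta$.

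*Step 1.* By Lemma 5, $P_\delta$ is within $C\epsilon+o(1)$ of the law of $(g_\delta(Z)+W)[J+U_\epsilon]$.

*Step 2.* Apply Lemma 4 with $g_1=g\circ\Lambda_\delta$ and $g_2=g_\delta$, so that $\Gamma\le C|\delta|$. Since $J=n+O_{\mathbb P}(\sqrt n)$, we may replace $g_\delta(Z)$ by $g_1(\Psi Z)$. By (4) we may replace $J(Z)$ by $J(\Psi Z)$, and then Lemma 3 removes $\Psi$. At total cost $C(R^{-2}+R|\delta|)+o(1)$ we reach
$$(g(Z^\delta)+W)[J+U_\epsilon].$$

*Step 3.* Cut $g$ off smoothly outside a bounded set containing all possible $Z_i^\delta$. Let $\ell=\lfloor c_0n\bar\sigma\rfloor$ and $\tau=\omega\ell/n$, with $c_0$ so small that $\tau^2|\nabla g|^2\le\bar\sigma^2/2$ everywhere. Put
$$\tilde Z_i=\frac in\mathbf 1+\frac\omega nH_i^\delta=Z_i^\delta+\tau G_i.$$
With further independent standard normal variables $G_i'$, define
$$\bar Y_i=g(Z_i^\delta)+\tau\nabla g(Z_i^\delta)\cdot G_i+\big(\bar\sigma^2-\tau^2|\nabla g(Z^\delta_i)|^2\big)^{1/2}G_i',$$
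$$\tilde Y_i=g(\tilde Z_i)+\big(\bar\sigma^2-\tau^2|\nabla g(\tilde Z_i)|^2\big)^{1/2}G_i'.$$
Given $Z$, the sequence $\bar Y$ has exactly the law of $g(Z^\delta)+W$. If $\bar\sigma=0$, then $\bar Y=\tilde Y$.

Otherwise condition on $(Z,G)$. Both sequences then have independent Gaussian terms, with variances in $[\bar\sigma^2/2,\bar\sigma^2]$. The means differ by at most $C\bar\sigma^2|G_i|^2$ and the variances by at most $C\bar\sigma^3|G_i|$. The expected Kullback–Leibler divergence is thus at most $Cn\bar\sigma^2\le C\eta^2$. By Pinsker's inequality, we may replace $\bar Y$ by $\tilde Y$ at cost $C\eta$.

*Step 4.* Since $\Lambda_\delta\mathbf 1=\mathbf 1$, we have $\mathbb E|J(Z)-J(\tilde Z)|\le C(|\delta|+\eta)\sqrt n$. By (4), we may replace $J(Z)$ by $J(\tilde Z)$ at cost $C(|\delta|+\eta)/\epsilon$.

The resulting variable $\tilde Y[J(\tilde Z)+U_\epsilon]$ is produced from $H^\delta$ by a random rule that does not involve $\delta$. Since $1+\ell\ge c(1+n\bar\sigma)$, Lemma 6 gives, for $\epsilon\le1$,
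$$\mathrm{TV}(P_\delta,P_0)\le C\Big(\epsilon+R^{-2}+R|\delta|+\frac{|\delta|+\eta}\epsilon+\frac{|\delta|}{\sqrt{\Delta(n,\bar\sigma)}}\Big)+o(1).$$
Choose $\epsilon$ and $R$, then $\eta$, and then $c_1$, so that this is at most $1/(2L+2)$ at each of the points
$$\delta_l=l\,c_1\sqrt{\Delta(n,\bar\sigma)},\qquad 0\le l\le L.$$
Any list of $L$ candidates misses one of these $L+1$ fields by at least $c\sqrt{\Delta(n,\bar\sigma)}$. Some field $g_{\delta_l}$ is therefore missed with $P_0$-probability at least $1/(L+1)$. It is missed with $P_{\delta_l}$-probability at least $1/(2L+2)$, which proves the bound. ∎

The proof uses spacing laws of a single known shape. Ignorance of their two variances is enough to force the rate.

**Theorem 3.** Let the spacing laws be fixed, smooth and known, and let there be no noise.

(a) Let $\rho=2$, and let $X$ and $N$ have the same law. For a paired, turning, admissible $g$, there is a field $g^*\ne g$ with the same $h$ and with $A,B$ exchanged. The records of $g$ and $g^*$ have contiguous laws, so no test distinguishes them consistently.

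(b) Let $\rho\ge3$, and let $\mathcal K$ have nonempty interior. For every $L$, the worst-case distortion over $\mathcal K$ of any list of $L$ candidates stays bounded away from zero as $n\to\infty$.

*Proof.* (a) Since $0\ne B-A\in\mathcal W$, Lemma 1(ii) provides $g^*$, which is also admissible. It has the same value and gradient on the diagonal as $g^\top(x,t)=g(t,x)$.

Suppose that sets $E_n$ of records have probability tending to zero under $g^*$. Fix $R$, and take $\Psi$ from Lemma 4 with $g_1=g^*$ and $g_2=g^\top$. By Lemmas 5 and 3,
$$\mathbb P\big(g^*(\Psi Z)[J(\Psi Z)+U_{R+2}]\in E_n\big)\to0 .$$
On the event in Lemma 4 we have $|n(2-T_n)-J(\Psi Z)|\le(R+1)\sqrt n$ for large $n$. Given $Z$ in that event, the density of $n(2-T_n)+U_1$ is at most $R+2$ times that of $J(\Psi Z)+U_{R+2}$. Hence
$$\limsup_n\mathbb P\big(g^\top(Z)[n(2-T_n)+U_1]\in E_n\big)\le CR^{-2}.$$
Exchanging the two spacing sequences shows that this variable has the law of $g(Z)[J+U_1]$. Let $R\to\infty$ and use Lemma 5 again. Then $E_n$ has vanishing probability under $g$. The converse is symmetric.

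(b) Take an admissible $g$ in the interior of $\mathcal K$. By Lemma 1(i), some $g^\circ\neq0$ has zero value and gradient on the diagonal. Put $g_\delta=g+\delta g^\circ$. Steps 1 and 2 above, with $g_1=g$ and no change in the spacing laws, give
$$\mathrm{TV}(P_\delta,P_0)\le C(\epsilon+R^{-2}+R|\delta|)+o(1).$$
The list argument now applies with values $\delta_l$ that do not depend on $n$. ∎

## V. Examples

For the heat equation $g_t=\nu g_{xx}$, the exponents $-4\pi^2\nu k^2+j2\pi k$ are distinct. Thus $\rho=1$, and step 1 of the estimator already gives the $O(1/n)$ error of [1].

For the drifting sensor (1), the exponents are $-4\pi^2\nu k^2$. Thus $\rho=2$ and every field is paired. When $b\ge2$, the turning fields form an open dense set. For any compact set of them with nonempty interior, and small $v$, Theorems 1 and 2 give the following orders for $n\ge n_0$.

| Sampling density | Order of $\mathcal R_2$ |
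|---|---|
| $n\le\sigma^{-1}$ | $1/n$ |
| $\sigma^{-1}\le n\le\sigma^{-(d-1)/(d-2)}$ | $n^{d-2}\sigma^{d-1}$ |
| $n\ge\sigma^{-(d-1)/(d-2)}$ | $1$ |

Write $y=x-t$ and $\kappa=4\pi^2\nu$. An explicit pair covered by Theorem 3(a) is
$$g=e^{-\kappa t}\cos2\pi y+e^{-4\kappa t}\sin4\pi y,$$
$$g^*=e^{-\kappa t}\Big(\cos2\pi y-\frac\kappa{2\pi}\sin2\pi y\Big)-e^{-4\kappa t}\sin4\pi y .$$

Without diffusion, equation (1) has $\rho=2b+1$. For $g_t+(1+4\pi^2)g_x+g_{xxx}=0$, the modes $k=0,\pm1$ share the exponent zero. Theorem 3(b) applies to both equations when $b\geq1$.

## VI. Conclusions

With two random spacings, the sampling errors of an unaware sensor measure the gradient of a turning field along the path, up to the exchange of space and time. This resolves modes that coincide in pairs. For paired fields, the best error has order $\sigma$, and further oversampling increases it. For smooth spacing laws, triple coincidences cannot be resolved. We have not determined the transition for speeds near resonance, the local rate at fields that are not paired, or the effect of an exactly known trip duration on Theorems 2 and 3.

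## Appendix A

This appendix proves Lemma 2. Since $A/B$ takes infinitely many values, a homogeneous polynomial identity in the functions $A,B$ holds identically in two variables. We also use a consequence of Vandermonde's determinant: for $d\ge3$, the $d$-th powers of four pairwise nonproportional binary linear forms are linearly independent.

*The derivative of $F$ is injective.* A vector in its kernel has $\dot h=0$ and $\dot A=-\dot B=\phi$, and satisfies
$$\dot\alpha_sA^s+\dot\beta_sB^s+s\phi\,(\alpha_sA^{s-1}-\beta_sB^{s-1})=0,\qquad s=2,d.$$
Eliminating $\phi$ gives
$$2(\alpha_2A-\beta_2B)(\dot\alpha_dA^d+\dot\beta_dB^d)=d(\alpha_dA^{d-1}-\beta_dB^{d-1})(\dot\alpha_2A^2+\dot\beta_2B^2).$$
The monomials $A^dB$ and $AB^d$ do not occur on the right, so $\dot\alpha_d=\dot\beta_d=0$. The right side then vanishes, which forces $\dot\alpha_2=\dot\beta_2=0$. Finally $\phi\,(\alpha_2A-\beta_2B)=0$, so $\phi=0$ by analyticity.

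*If $F(\tilde\vartheta)=F(\vartheta)$, then $\tilde\vartheta\in\{\vartheta,\vartheta^*\}$.* On an interval where $h'\ne0$, put $\theta=A/h'$ and $\tilde\theta=\tilde A/h'$. Both are nonconstant. Define
$$Q(\theta)=\alpha_2\theta^2+\beta_2(1-\theta)^2=Q_0+(\alpha_2+\beta_2)(\theta-\theta_0)^2,\qquad P(\theta)=\alpha_d\theta^d+\beta_d(1-\theta)^d,$$
where $\theta_0=\beta_2/(\alpha_2+\beta_2)\in(0,1)$. Define $\tilde Q,\tilde P$ likewise. Then $Q(\theta)=\tilde Q(\tilde\theta)$ and $P(\theta)=\tilde P(\tilde\theta)$.

Suppose first that $Q_0=\tilde Q_0$. Then $\tilde\theta$ is an affine function of $\theta$, so $\tilde A,\tilde B$ are linear forms in $A,B$. Equality of the $d$-th profiles is a nontrivial relation among four $d$-th powers. Hence one of $\tilde A,\tilde B$ is proportional to one of $A,B$. After exchanges, $\tilde A=cA$ and $\tilde B=(1-c)A+B$. The coefficient of $AB$ in $\Phi_2$ gives $\tilde\beta_2(1-c)=0$. Thus $c=1$, and the cumulants agree as well.

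Suppose now that $Q_0\ne\tilde Q_0$. The complex conic $Q(\theta)=\tilde Q(\tilde\theta)$ is irreducible. It has infinitely many points on the curve $P(\theta)=\tilde P(\tilde\theta)$, so it lies in that curve. It projects onto each coordinate axis and is invariant under $\theta\mapsto2\theta_0-\theta$. Therefore $P(\theta)=P(2\theta_0-\theta)$ identically.

This is a nontrivial relation among the $d$-th powers of four forms with zeros $0,1,2\theta_0,2\theta_0-1$. Two of the zeros must coincide, so $\theta_0=\frac12$. It follows that $\alpha_2=\beta_2$ and $\alpha_d=\beta_d\ne0$. The same holds for $\tilde\vartheta$.

Consequently $P$ and $\tilde P$ have the same finite zero set $\mathcal Z$, and $\tilde Q=(\tilde\alpha_2/\alpha_2)Q$. A point of the conic has $\theta\in\mathcal Z$ exactly when $\tilde\theta\in\mathcal Z$, so $Q(\mathcal Z)=\tilde Q(\mathcal Z)$. Since $d\ge3$, the polynomial $Q$ is nonzero at the point of $\mathcal Z$ with $\theta/(1-\theta)=e^{j\pi/d}$. Comparing largest moduli gives $\tilde\alpha_2=\alpha_2$. Hence $Q_0=\tilde Q_0$, a contradiction.

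*Stability.* If Lemma 2 failed, there would be convergent sequences $\vartheta_i,\tilde\vartheta_i$ along which the ratio of its left side to $\|F(\tilde\vartheta_i)-F(\vartheta_i)\|$ tends to infinity. Their limits have the same image under $F$, so after an exchange they coincide. This contradicts the injectivity of the derivative at the common limit. ∎

## Appendix B

*Proof of Lemma 3.* Let $\mathsf f$ be the density of $\mathbf e_i=n(X_i,N_i)$. The rescaled $i$-th step of $\Psi Z$ is $\mathsf T_i(\mathbf e_i)$, where
$$\mathsf T_i(\mathbf e)=n\big(\Psi(Z_{i-1}+\mathbf e/n)-\Psi(Z_{i-1})\big).$$
This diffeomorphism fixes zero, and $\|\mathsf T_i'-I\|\le\epsilon/\sqrt n$. Let $\mathsf f_i=(\mathsf f\circ\mathsf T_i)\det\mathsf T_i'$, which is a probability density. Both $\mathsf f_i$ and $\mathsf f$ are supported in a fixed ball, and $|\sqrt{\mathsf f_i}-\sqrt{\mathsf f}|\le C\epsilon/\sqrt n$.

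The likelihood ratio of the law of $Z$ to that of $\Psi Z$, evaluated at $\Psi Z$, is $\prod_i(1+V_i)^2$, where $1+V_i=(\mathsf f_i/\mathsf f)^{1/2}(\mathbf e_i)$. Conditionally on the past,
$$\mathbb E V_i^2\le C\epsilon^2/n,\qquad \mathbb EV_i=-\tfrac12\int\big(\sqrt{\mathsf f_i}-\sqrt{\mathsf f}\big)^2\in[-C\epsilon^2/n,\,0].$$
The Hellinger affinity $\mathbb E\prod(1+V_i)$ is therefore at least $1-C\epsilon^2$. This gives the TV bound.

For contiguity, $|V_i|>\frac12$ forces $\mathsf f(\mathbf e_i)\le C\epsilon^2/n$. That event has probability at most
$$(C\epsilon^2/n)\,\mathrm{Leb}\{0<\mathsf f\le C\epsilon^2/n\}=o(1/n).$$
So with probability tending to one, $\sum\log(1+V_i)\ge\sum(V_i-V_i^2)$, and the last sum is bounded in $L^1$. The likelihood ratio is thus bounded away from zero in probability. This gives one direction of contiguity. Applying it to $\Psi^{-1}$ gives the other. ∎

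*Proof of Lemma 4.* Take a smooth compactly supported vector field equal to $\nabla g_1/|\nabla g_1|^2$ near the diagonal segment. There its flow increases $g_1$ at unit speed. Let $\Psi z$ be the result of flowing from $z=(x,t)$ for time
$$\mathsf s(z)=(g_2-g_1)(z)\,\chi_0(z)\,\chi_1\big(\sqrt n(x-t)/R\big).$$
Here $\chi_0$ is a fixed cutoff equal to one near the segment, and $\chi_1$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

The difference $g_2-g_1$ vanishes to second order on the diagonal. Hence $\mathsf s(0)=0$, $|\mathsf s|\le CR^2\Gamma/n$ and $|\nabla\mathsf s|\le CR\Gamma/\sqrt n$. These give the bounds on $\Psi$. Near the segment, $g_1\circ\Psi=g_2$ wherever $|x-t|\le R/\sqrt n$. By Kolmogorov's inequality, the points $Z_i$ with $i\le n+n^{2/3}$ lie in this region with the stated probability. ∎

*Proof of Lemma 5.* Let $M(z)$ be the last index with $S_i\le1+z/\sqrt n$. Take a smooth vector field supported near $(1,1)$, tangent to the level curves of $g$, and equal to $(1,-g_x/g_t)$ on a smaller neighbourhood. Let $\Psi_z$ be its flow for time $-z/\sqrt n$. This map preserves $g$, and near $(1,1)$ it lowers the first coordinate by exactly $z/\sqrt n$.

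With probability tending to one, the record of the path $\Psi_zZ$ is therefore $g(Z)[M(z)]$. By Lemma 3, its law is contiguous to that of $g(Z)[M]$ and within $C\epsilon+o(1)$ of it, uniformly for $|z|\le\epsilon$. The same is then true when $z$ is drawn uniformly from $[-\epsilon,\epsilon]$.

It remains to identify this mixture. Put $I_n=[1-\epsilon/\sqrt n,\,1+\epsilon/\sqrt n]$. Averaging over $z$ and over the next spacing gives
$$\mathbb P\big(M(z)=m\mid Z_1,\dots,Z_m\big)=\frac{\sqrt n}{2\epsilon}\,\mathbb E_X\,\mathrm{Leb}\big([S_m,S_m+X)\cap I_n\big).$$
This equals $\mathbb 1\{S_m\in I_n\}/(2\epsilon\sqrt n)$ unless $S_m$ is within $\lambda/n$ of an endpoint of $I_n$. Spacings are at least $c/n$, so there are boundedly many exceptional $m$, with total weight $o(1)$. Up to $o(1)$, the mixture thus gives weight $1/(2\epsilon\sqrt n)$ to $g(Z)[m]$ for each $m$ with $S_m\in I_n$.

By Kolmogorov's inequality, $S_m-1=(m-J)/n+o_{\mathbb P}(n^{-1/2})$ uniformly for $|m-n|\le n^{2/3}$. The indices with $S_m\in I_n$ therefore form an interval with endpoints $J\pm\epsilon\sqrt n+o_{\mathbb P}(\sqrt n)$. Its length is always at most $C\epsilon\sqrt n+1$. By bounded convergence, the mixture is within $o(1)$ of the law of $g(Z)[J+U_\epsilon]$. ∎

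## Appendix C

This appendix proves Lemma 6. By rotation invariance of the $G_i$, the sequence $H^\delta$ has the law of $\Omega_\delta H^0$. It therefore suffices to bound the derivative of $\mathbb E\,\mathsf F(H^\delta)$ at $\delta=0$, uniformly over smooth compactly supported $\mathsf F$ with $|\mathsf F|\le1$. Writing $\partial_{ia}=\partial/\partial\xi_{ia}$, that derivative is
$$\sum_{i\le2n}\mathbb E\big[(\xi_{i1}\partial_{i2}-\xi_{i2}\partial_{i1})\mathsf F\big]. \tag{5}$$
If $\ell=0$, integration by parts writes (5) as the expectation of $\mathsf F$ times a sum of $2n$ i.i.d. centred square integrable terms. This gives the bound $C\sqrt n$.

Let $\ell\ge1$. The moment conditions say that $xf+f'$ is orthogonal to all polynomials of degree at most $d-2$. Its $(d-1)$-fold primitive is therefore supported in $[-R_0,R_0]$, and vanishes at the endpoints at least as fast as $f$. Hence there is a bounded function $K$ such that, for $\xi\sim f$ and smooth $\phi$,
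$$\mathbb E[\xi\phi(\xi)]=\mathbb E[\phi'(\xi)]+\mathbb E[K(\xi)\phi^{(d-1)}(\xi)].$$
Apply this to both terms of (5). The mixed second derivatives cancel, leaving
$$\sum_{i\le2n}\mathbb E\big[K(\xi_{i1})\,\partial_{i1}^{d-1}\partial_{i2}\mathsf F-K(\xi_{i2})\,\partial_{i2}^{d-1}\partial_{i1}\mathsf F\big]. \tag{6}$$

We now spread each derivative over about $\ell$ variables. Extend the sequences $\xi,G$ beyond $2n$, and put
$$\mathsf D_{ia}=\frac1\ell\sum_{l=1}^{\ell}\frac\partial{\partial\xi_{i+l,a}}+\frac1\ell\sum_{l=0}^{\ell-1}\Big(1-\frac l\ell\Big)\frac\partial{\partial G_{i+l,a}}.$$
Both $\partial_{ia}$ and $\mathsf D_{ia}$ move coordinate $a$ of $H^0_m$ at unit speed for $m\ge i$, and fix all other coordinates. Since $H^0$ is linear in $(\xi,G)$, we may replace every $\partial_{ia}$ in (6) by $\mathsf D_{ia}$.

These operators do not involve $\xi_i$. Integrating by parts $d$ times turns (6) into $\mathbb E[\mathsf F\sum_i\Xi_i]$, where
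$$\Xi_i=\frac{(-1)^d}{\varrho_i}\Big(K(\xi_{i1})\,\mathsf D_{i1}^{d-1}\mathsf D_{i2}\varrho_i-K(\xi_{i2})\,\mathsf D_{i2}^{d-1}\mathsf D_{i1}\varrho_i\Big)$$
and $\varrho_i$ is the product density of the variables being differentiated.

Expand $\mathsf D_{i1}^{d-1}\mathsf D_{i2}\varrho_i/\varrho_i$. There are at most $(2\ell)^d$ terms, each with coefficient at most $\ell^{-d}$. Each term is a product of centred square integrable factors $f^{(e)}/f$ or $\varphi^{(e)}/\varphi$ in distinct variables. Terms involving different sets of variables are orthogonal, and each set occurs at most $d^d$ times. The other half of $\Xi_i$ is treated in the same way. Thus $\mathbb E\Xi_i=0$ and $\mathbb E\Xi_i^2\le C\ell^{-d}$.

Finally, $\Xi_i$ and $\Xi_{i'}$ are independent when $|i-i'|>\ell$. Hence
$$\Big|\mathbb E\Big[\mathsf F\sum_i\Xi_i\Big]\Big|\le\big(2n(2\ell+1)\,C\ell^{-d}\big)^{1/2}\le C\sqrt{n\ell^{1-d}}.$$
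Integration in $\delta$ completes the proof. ∎
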